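# Multicriteria approximation of totally unimodular programs in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition method of Burch, Krumke, Marathe, Phillips and Sundberg adds budget constraints to an integer program, at a loss linear in the number $k$ of budgets. We remove this linear loss for all totally unimodular programs with nonnegative costs. For a program with $n$ variables whose budgets can be met, we prove the following.

1. For any fixed $\epsilon,\delta>0$, a randomized polynomial-time algorithm finds an integral solution whose objective is at most $1+\epsilon$ times the optimum and which exceeds each budget by a factor $O(n^\delta\log^2 2k)$. This is one case of a trade-off between running time and budget violation.

2. The same bound holds for a $k\times k$ semidefinite packing budget, which represents infinitely many linear budgets.

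3. The bound applies to the **Hurdle** problem and to all-or-nothing **Network Inhibition** with $k$ budgets.

## 1 Introduction

A problem that is easy under one cost function can become hard when several must be kept small together. We study the program

$$\text{(GP)}\qquad \text{minimize } w\cdot x\quad\text{where}\quad\begin{cases}c_i\cdot x\le B_i & 1\le i\le k\\ x\in\mathcal S=\{x\in\mathbb Z^n_{+}:Ax=d\}.\end{cases}$$

Here $A$ is totally unimodular (TU), $d$ is integral, $w$ and the $c_i$ are nonnegative integer vectors, and $B_i>0$. Inequalities are modeled by slack variables, which count toward $n$. We assume that (GP) is feasible and write $x^*$ for an optimal solution.

Every fractional solution of $Ax=d$, $x\ge0$ is a convex combination of points of $\mathcal S$. Theorem 5 of Burch et al. [BKM+98] therefore applies. For positive weights with $\sum_{i=0}^k1/\gamma_i=1$, it finds $x\in\mathcal S$ with

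$$\frac{w\cdot x}{\gamma_0\,w\cdot x^*}+\sum_{i=1}^k\frac{c_i\cdot x}{\gamma_iB_i}\le1 .$$

Equal weights lose a factor $k+1$ in every criterion. Keeping the objective within $1+\epsilon$ loses $k(1+1/\epsilon)$ in the budgets. We replace the latter factor by $O(n^\delta\log^22k)$, still in polynomial time.

Our result has three limitations. It needs total unimodularity, whereas [BKM+98] accepts any decomposition algorithm. It improves on the linear loss only when $k$ is large. Finally, we reach a polylogarithmic factor only in quasi-polynomial time.

### 1.1 Method overview

The plain linear relaxation cannot give such a bound. Let a path from $s$ to $t$ have $k$ edges, where edge $i$ costs 1 in criterion $i$ alone. A fractional cut pays $1/k$ in each criterion, while every integral cut pays 1 in some criterion. We therefore work with a stronger relaxation, in four steps.

First, we describe the circuits of a TU matrix by a shallow system of choices and cuts. Second, we relax this system by a linear program that imposes the budgets conditionally on earlier choices. It remembers a choice only when the subproblem has shrunk by a large factor, which keeps its size polynomial.

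Third, we round many copies of the relaxation together. Cuts are rounded by a recursion whose levels each raise expected cost only slightly and consist of small independent parts. Fourth, we use the result to replace almost all of a current solution by cheap material, and we repeat this logarithmically often.

### 1.2 Applications

In the **$q$-Hurdle** problem we choose a set of edges that meets every $s$-$t$ path at least $q$ times. In **Network Inhibition** we delete edges, within a budget, so as to minimize the remaining $s$-$t$ flow. Both are central examples in [BKM+98]. We treat their versions with $k$ budgets, with edges deleted entirely or not at all.

### 1.3 Comparison to related work

Averaging the criteria is the standard $k$-approximation for min-max problems [ABV09]. Charikar, Gupta and Schwartz [CGS17] obtain $O(\sqrt n)$ for $s$-$t$ cuts whose criteria are the cut weights at the vertices. To our knowledge, the published guarantees for general TU systems, and for $s$-$t$ cuts with arbitrary criteria, are linear in $k$ or a fixed power of $n$. A factor $\log^{1-\epsilon}k$ is impossible unless NP has quasi-polynomial algorithms [KZ09].

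Better bounds are known for special structures. The loss is logarithmic for matroids [CVZ10] and connectivity augmentation [TV26]. For paths it is polylogarithmic in quasi-polynomial time [LXZ24].

The closest work is by Bamas, Li and Rohwedder [BLR25]. They add packing constraints to dynamic programs, with violation about $n^\delta\,\mathrm{polylog}\,n$ in time $n^{O(1/\delta)}$, and apply this to paths and matchings. Our treatment of choices follows their approach, and we claim no improvement for those applications. The additional work here is to round cuts and to combine the two kinds of rounding across an arbitrary TU matrix.

We borrow several other tools:

- Seymour's decomposition [Sey80, DK14], which Aprile and Fiorini [AF22] used for extended formulations;
- Savitch's halving of walks [Sav70];
- lift-and-project conditioning [LS91];
- exponential random shifts [MPVX15];
- the proximity argument of Cook et al. [CGST86].

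Section 2 states the general results and derives them from a rounding theorem. Section 3 gives the applications. The appendices prove the rounding theorem.

## 2 Multicriteria approximations for totally unimodular programs

Logarithms are binary. By adding dummy variables we may assume that $n$ exceeds any fixed constant.

**Theorem 1** *Let $0<\epsilon\le1$ and $2\le b\le n$. A randomized algorithm finds, with probability at least $1/2$, an $x\in\mathcal S$ such that*

$$w\cdot x\le(1+\epsilon)\,w\cdot x^*\qquad\text{and}\qquad c_i\cdot x\le LB_i\quad(1\le i\le k),$$

*where $L=(b\log n/\epsilon)^{O(1)}\log^22k$. Its running time is $n^{O((\log n/\log b)^2)}$ times a polynomial in the input size and $1/\epsilon$.*

*In particular, for fixed $\epsilon,\delta>0$ it achieves $L=O(n^\delta\log^22k)$ in polynomial time.*

The last statement follows by taking $b$ to be a small fixed power of $n$. The weighted guarantee of [BKM+98] can be kept as well, up to a factor $1+\epsilon$.

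**Corollary 2** *Given positive rational $\gamma_i$ with $\sum_{i=1}^k1/\gamma_i=1$, the algorithm can find $x\in\mathcal S$ satisfying both $\sum_ic_i\cdot x/(\gamma_iB_i)\le1+\epsilon$ and $\max_ic_i\cdot x/B_i\le L$.*

**Proof.** Take $w$ proportional to $\sum_ic_i/(\gamma_iB_i)$. ■

### 2.1 A rounding theorem

A *circuit* of a TU matrix is a nonzero $\{0,\pm1\}$ vector of minimal support in its kernel. Every kernel vector is a nonnegative combination of at most $n$ circuits that agree with it in sign. The coefficients can be taken integral if the vector is integral [Sch86].

The next theorem finds an approximate $M$-fold multiple of an unknown cheap kernel vector. Its proof occupies Appendices A–D.

**Theorem 3** *Let $A$ be TU with at most $n$ columns, and let $C\ge0$ have $k\le2^n$ rows. Let $2\le b\le n$ and $1/n\le\epsilon\le1/8$. Let positive integer demands $\mu_j$ be given for $j$ in a set $I$ of columns. Suppose that some integral $y^*\ge0$ satisfies*

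$$Ay^*=0,\qquad Cy^*\le\mathbf 1,\qquad y^*_j=\mu_j\ \ (j\in I),\qquad\|y^*\|_1\le n^3 .$$

*Then in the time of Theorem 1, with probability at least $1-1/n$, we can find an integral $Y\ge0$ with*

$$AY=0,\qquad CY\le(1+\epsilon)M\mathbf 1,\qquad|Y_j-M\mu_j|\le\epsilon M\mu_j\ \ (j\in I).$$

*Here $M=(b\log n/\epsilon)^{O(1)}\log^22k$ is a positive integer depending only on $n,k,b,\epsilon$.*

### 2.2 Many criteria

**Proof of Theorem 1.** It suffices to obtain a factor $1+O(\epsilon)$ for small $\epsilon$. Scale so that $B_i=1$, and write $\|x\|=\max_ic_i\cdot x$.

Guess $\Omega$ with $w\cdot x^*\le\Omega\le(1+\epsilon)w\cdot x^*$, or $\Omega=1/2$ if $w\cdot x^*=0$. There are polynomially many guesses. We try them all and return the cheapest solution found with $\|x\|\le L$. After dividing $w$ by the correct $\Omega$, we need $w\cdot x\le1+O(\epsilon)$.

If $\log k>n$ or $1/\epsilon>n$, minimize $w\cdot x+(\epsilon/n)\sum_j\|e_j\|x_j$ over $\mathcal S$ by linear programming. This function is at most $1+\epsilon$ at $x^*$, so the minimizer has $w\cdot x\le1+\epsilon$ and $\|x\|\le2n/\epsilon\le L$. Assume from now on that neither case occurs.

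*Bounding the variables.* Let $\bar x$ minimize $w\cdot x+\epsilon\|x\|$ over $\{x\ge0:Ax=d\}$, to within an additive $\epsilon$. Then $\|\bar x\|\le2/\epsilon$. Write $x^*-\bar x=\sum_r\alpha_rg_r$ with at most $n$ sign-compatible circuits $g_r$, and put

$$x'=x^*-\sum_r\lfloor\alpha_r\rfloor g_r,\qquad x''=\bar x+\sum_r\lfloor\alpha_r\rfloor g_r .$$

Both points solve $Ax=d$ and lie coordinatewise between $\bar x$ and $x^*$. Hence both have norm at most $\|\bar x\|+1\le3/\epsilon$. The choice of $\bar x$ gives $w\cdot x''\ge w\cdot\bar x-2\epsilon$, so $w\cdot x'\le1+2\epsilon$. Moreover, $x'$ is integral and within $n$ of $\bar x$ in each coordinate.

Define $\underline x_j=\max(0,\lceil\bar x_j\rceil-n)$ and

$$\hat x=x'-\underline x,\qquad\Omega'=1+3\epsilon-w\cdot\underline x>0,\qquad\hat w=w/\Omega',\qquad\hat c_i=\epsilon c_i/3 .$$

The unknown vector $\hat x$ is integral and satisfies $0\le\hat x_j\le2n$, $\hat w\cdot\hat x\le1$ and $\hat c_i\cdot\hat x\le1$.

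*Replacing the current solution.* Let $Q=\{x\in[0,4n]^n:Ax=d-A\underline x\}$. We maintain an integral allowance $U_r\ge0$, starting from $U_0=0$. Let $x^r$ minimize

$$F_r(x)=\hat w\cdot x+2\|(x-U_r)_+\|_1$$

over $Q$. Splitting each variable at its allowance makes this a TU linear program, so we can take $x^r$ integral. Note that $F_0(x^0)\le F_0(\hat x)\le1+4n^2$.

In round $r$, let $I$ be the support of $x^r$. Apply Theorem 3, with $2n$ in place of $n$, to the matrix $[A,-A_I]$. On the first block use the cost rows $\hat w$, $\hat c_i$ and $e_j/(2n)$. On the second block use the demands $x^r_j$. The vector $(\hat x,x^r_I)$ satisfies the hypothesis.

Call the output $(Y,Z)$, extend $Z$ by zeros, and set

$$U_{r+1}=U_r+Y,\qquad y=x^r+\frac{Y-Z}{(1+\epsilon)M}.$$

The bounds on $Z$ give

$$0\le y\le2\epsilon x^r+\frac{Y}{(1+\epsilon)M}.$$

Thus $y_j\le8\epsilon n+2n\le4n$, and $y\in Q$. Also $(y-U_{r+1})_+\le2\epsilon(x^r-U_r)_+$. It follows that

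$$F_{r+1}(x^{r+1})\le F_{r+1}(y)\le1+2\epsilon F_r(x^r).$$

After $r=O(\log n)$ rounds, which all succeed with probability at least $1/2$, we have $F_r(x^r)\le1+4\epsilon<2$. Integrality then forces $x^r\le U_r$, so $\hat c_i\cdot x^r\le2Mr$. The solution $x=\underline x+x^r$ therefore satisfies

$$w\cdot x\le(1+4\epsilon)(1+3\epsilon),\qquad\|x\|\le(2+6Mr)/\epsilon\le L.\qquad■$$

### 2.3 Infinitely many criteria

Let $C_1,\dots,C_n$ be rational positive semidefinite $k\times k$ matrices, and put $C(x)=\sum_jx_jC_j$. The constraint $C(x)\preceq\mathrm{Id}$ imposes one linear budget for each unit vector. Diagonal matrices recover (GP).

**Theorem 4** *Theorem 1 holds with the budgets replaced by $C(x)\preceq\mathrm{Id}$ and the corresponding conclusion replaced by $C(x)\preceq L\cdot\mathrm{Id}$.*

**Proof.** Put $\|x\|=\lambda_{\max}(C(x))$, append the auxiliary cost rows as diagonal entries, and read all cost inequalities in the semidefinite order. Costs remain linear and monotone on nonnegative vectors. Apart from concentration and computation, these are the only properties that Section 2.2 and the appendices use.

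For concentration, inequality (3) below holds for positive semidefinite summands, with an extra factor equal to the dimension. This is the matrix Bernstein inequality [Tro12]. The extra factor replaces the union bound over rows.

For computation, suppose a constraint $C(z)\preceq m\,\mathrm{Id}$ is violated by more than a factor $1+\eta$, with $\eta$ as in (2). A top eigenvector, rounded to a fixed grid of polynomial bit length, gives a violated valid linear inequality. The ellipsoid method thus satisfies the linear constraints exactly and the matrix constraints within $1+\eta$.

This error at most doubles $\lambda$ in Lemma 8 and adds $\eta M$ to the initial cost in Appendix D. Both changes are absorbed by the constants. The same method, with binary search, finds $\bar x$ to the required accuracy. Estimates of $\|e_j\|$ within a factor 2 suffice when $\log k>n$ or $1/\epsilon>n$. ■

## 3 Applications

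In this section $n=|V|+|E|$, the constants $\epsilon,\delta>0$ are fixed, and the $k$ budgets are assumed to be feasible.

### 3.1 The hurdle problem

**Theorem 5** *In randomized polynomial time we can find a $q$-hurdle cut whose cost is within $1+\epsilon$ of the budgeted optimum and which exceeds each budget by a factor $O(n^\delta\log^22k)$.*

**Proof.** Use labels $0\le d_v\le q$ with $d_s=0$ and $d_t=q$. For each edge $e=uv$ require $d_v-d_u=z^+_e-z^-_e$ with $0\le z_e^\pm\le1$, and charge both variables the costs of $e$. The matrix is a transposed incidence matrix with unit rows and columns appended, so it is TU.

A hurdle set gives a solution of no greater cost: let $d_v$ be the hurdle distance from $s$, truncated at $q$. Conversely, labels change by at most 1 across an edge, and only when $z_e^++z_e^-\ge1$. Such edges therefore form a $q$-hurdle cut. Apply Theorem 1. ■

Taking $q=1$ and guessing a common budget gives an $O(n^\delta\log^22k)$-approximation for min-max $s$-$t$ cut.

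### 3.2 Network inhibition

**Theorem 6** *For all-or-nothing network inhibition, directed or undirected, we can find in randomized polynomial time an attack whose residual flow is within $1+\epsilon$ of optimal and which exceeds each budget by a factor $O(n^\delta\log^22k)$.*

**Proof.** Use labels $0\le d_v\le1$ with $d_s=0$ and $d_t=1$. For each arc $e=(u,v)$ require $d_v-d_u\le x_e+z_e$. Charge the capacity to $x_e$ in the objective and the removal costs to $z_e$ in the budgets.

This system is TU, and by max-flow min-cut its budgeted optimum is the optimal residual flow. Apply Theorem 1 and delete the arcs with $z_e\ge1$. An undirected edge is modeled by two opposite arcs, of which a cut uses at most one. ■

## Appendix A: Circuit decomposition

A *scheme* is a finite acyclic system of *gates* with a distinguished root. Each gate $g$ has an integer weight $\omega(g)\ge1$ and derives vectors in one of three ways.

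- *Terminal* $j$ has weight 1 and derives $e_j$.
- A *choice gate* has a set of rules. A rule is a list of at most six gates of total weight at most $\omega(g)$. A derivation picks a rule and adds up vectors derived from its entries.
- A *cut gate* has a digraph with vertices $s\ne t$, whose arcs are labeled by gates of weight at most $\omega(g)$. A vertex set is *closed* if it contains $s$, omits $t$, and has no entering arc. A derivation picks a closed set and adds up vectors derived from the labels of the leaving arcs.

A derivation is *tight* if, at each cut gate $g$ in it, the labels used have total weight at most $\omega(g)$. Terminals have height 0. Any other gate has the least positive height that exceeds the heights of the gates it refers to.

**Lemma 7** *For a TU matrix $A$ with at most $n$ columns, we can construct in polynomial time a scheme with these properties.*

*(a) Every vector derived from the root lies in $\ker A$.*

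*(b) Zero and every nonnegative circuit have tight derivations from the root.*

*(c) The height is $R=O(\log^2n)$. All weights, and the sizes of all derivations, are $n^{O(1)}$.*

*(d) For each $j$, only $O(\log n)$ arcs in the whole scheme have a label from which terminal $j$ can be reached.*

**Proof.** We use Seymour's theorem in the following form [DK14]; see also [FGLS16]. In polynomial time one can find a tree whose vertices, the *pieces*, are graphic matroids, cographic matroids, or regular matroids of rank at most 5. Only adjacent pieces share elements. Each shared set, or *separator*, is empty, a single element, or a three-element circuit of both pieces. Performing the corresponding sums in any order gives the matroid of $A$.

A cycle of a matroid is a disjoint union of circuits. The cycles of the sum are the symmetric differences of cycles of the pieces in which all shared elements cancel. We call unshared elements *real*.

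*Signs.* Represent piece $p$ by a regular space $\Lambda_p$, that is, the kernel of a TU matrix. Moving outward from one piece, change signs so that the two sides of each three-element separator contain the same signed triangle. Let $\Lambda$ consist of the vectors of $\sum_p\Lambda_p$ that vanish on shared elements.

We first lift circuits. Write a circuit of the sum as a symmetric difference of cycles $Z_p$ of minimum total size. Each $Z_p$ meets each separator at most once, since otherwise adding the triangle on both sides reduces the size.

Choose a circuit inside some $Z_p$ that contains a real element. Whenever a chosen circuit has a shared element leading to a new piece $p'$, choose a circuit inside $Z_{p'}$ containing that element. The result is a nonempty cycle inside the original circuit, and hence equals it. Sign the chosen circuits so that shared elements cancel.

This gives a $\{0,\pm1\}$ vector $\sum_py_p\in\Lambda$ supported exactly on the circuit, which we call its *lift*. Each $y_p$ is zero or a circuit, and meets each separator at most once. The pieces with $y_p\ne0$ form a subtree connected by canceling elements.

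Next we show, by induction on the number of pieces, that $\Lambda$ is regular and represents the sum. Given the lifts, it suffices to show that every integral $y\in\Lambda$ with coprime entries has dependent support. Split the tree at a separator and write $y=y_1+y_2$, with $y_1,y_2$ in the regular spaces of the two sides.

If the separator is a triangle, move a multiple of it between $y_1$ and $y_2$ so that one of its coordinates vanishes. If it is a loop on both sides, set its coordinate to zero. On at least one side, the nonintegral coordinates now lie in an independent set. In a regular space the coordinates on a basis are integer combinations of the others, so $y_1$ and $y_2$ are integral. Reducing modulo 2 gives a nonempty cycle inside the support of $y$.

By Camion's theorem, regular spaces with the same matroid differ only by signs of coordinates, and these signs are computable in polynomial time [Sch86]. So we may assume $\Lambda=\ker A$.

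*A shallow hierarchy.* Starting with the whole tree, we remove a *center* from each subtree $H$ and recurse on the components. If at most one tree edge leaves $H$, its center is a centroid. If two edges leave $H$, its center is the vertex nearest a centroid on the path between them.

In both cases at most two edges leave each component. In the second case, a component left by two edges avoids the centroid. Sizes therefore halve every two steps, and the hierarchy has depth $O(\log n)$.

Let $p$ be the center of $H$. A component of $H-p$ is *special* if it meets an edge leaving $H$, and *ordinary* otherwise. A separator of $p$ is *prescribed* if it leaves $H$ or leads to a special component. At most two separators of $p$ are prescribed. Let $|H|$ count the pieces and real elements of $H$.

*The gates.* A *pattern* on a separator is $0$ or $\pm e_z$ for one of its elements $z$. For each assignment $\sigma$ of patterns to the separators leaving $H$, we make a choice gate $[H,\sigma]$ of weight $|H|$. Every vector $y$ it derives will satisfy

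$$y+\sigma\in\sum_{p'\in H}\Lambda_{p'}.\tag{1}$$

A rule of $[H,\sigma]$ picks patterns $\pi$ on the prescribed separators of $p$, consistent with $\sigma$. It lists the gate of each special component, with pattern $-\pi$ toward $p$ and $\sigma$ elsewhere. It also lists a gate $\langle p,\pi\rangle$, whose weight is $|H|$ minus the sizes of the special components.

To define $\langle p,\pi\rangle$, we label signed elements of $p$. For real $z$, the vector $+e_z$ is labeled by terminal $z$, and $-e_z$ has no label. If $z$ leads to an ordinary component $H'$, then $\pm e_z$ is labeled by $[H',\mp e_z]$. We need two properties.

- Every derivation of $\langle p,\pi\rangle$ selects labeled signed elements whose sum $v$ satisfies $v+\pi\in\Lambda_p$. This gives (1) by induction.
- Suppose $y_p$ is zero or a circuit, agrees with $\pi$, is nonnegative on real elements, and meets each separator at most once. Then $y_p-\pi$ can be selected tightly.

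In the second situation the labels have total weight at most $\omega\langle p,\pi\rangle$. There are three constructions.

*Rank at most 5.* Circuits have at most six elements. Make one rule for each admissible $y_p$.

*Graphic.* Here $\Lambda_p$ is the circulation space of a digraph, and a signed element is an arc traversed in one direction. For $1\le j\le\omega\langle p,\pi\rangle$, make a choice gate $(u,v,j)$ of weight $j$. Its rules are the lists

$$(u,u',j_1),\qquad\text{the label of an arc from }u'\text{ to }v',\qquad(v',v,j_2)$$

with $j_1,j_2\le j/2$ and total weight at most $j$. An entry with $j_i=0$ is omitted and must have equal endpoints.

This gate selects only $u$-$v$ walks. Splitting at a weighted median shows that it can select every nonempty labeled $u$-$v$ walk of weight at most $j$. The rules of $\langle p,\pi\rangle$ are the lists of at most two such gates, within its weight, that complete the arcs of $\pi$ to a closed walk. The empty walk is allowed.

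*Cographic.* Here $\Lambda_p$ consists of the vectors $y_z=\chi(u)-\chi(v)$ on the arcs $z=(u,v)$ of a digraph. Its circuits arise from $\{0,1\}$-valued $\chi$. We form a cut gate by adding vertices $s,t$ and treating each arc $z=(u,v)$ as follows.

- If $z$ is prescribed, identify $u$ with $v$ when $\pi_z=0$. Identify $(u,v)$ with $(s,t)$ when $\pi_z=1$, and with $(t,s)$ when $\pi_z=-1$. Then discard $z$.
- If $z$ is real, keep it with its terminal as label.
- Otherwise replace it by arcs $(u,a_z)$ and $(v,a_z)$ into a new vertex, carrying the labels of $+e_z$ and $-e_z$.

If $s$ and $t$ become identified, use a choice gate with no rules instead. A closed set with indicator $\chi$ selects net amount $\chi(u)-\chi(v)$ of each unprescribed $z$, which gives the first property. For the second, take the set defining $y_p$, add $s$, and add $a_z$ exactly when both $u$ and $v$ are in the set.

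*Conclusion.* The root is a choice gate whose weight is that of the whole tree. It has an empty rule and a rule $[H,0]$ for every $H$ in the hierarchy. Equation (1) gives (a).

For (b), take the smallest $H$ that contains the subtree of the lift. Its center lies in that subtree. Hence every ordinary component further down that the lift meets is entered through a nonzero pattern. Following the patterns of the lift gives a tight derivation.

Each level of the hierarchy adds $O(\log n)$ to the height. A chain of gates contains $O(\log n)$ cut gates, and all labels of a cut gate $g$ together weigh at most $6\omega(g)$. So the gates at any one depth of a derivation weigh at most $6^{O(\log n)}\omega(\text{root})$. This proves (c).

For (d), element $j$ lies in $O(\log n)$ subtrees $H$. The center of each has at most 49 cut gates, and each of these has at most six arcs leading to $j$. ■

## Appendix B: The relaxation

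Assume the hypotheses of Theorem 3, and append the *demand rows* $e_j/\mu_j$, $j\in I$, to $C$. Let $D\ge1$ be an integer and put $\lambda=(R+1)b$.

A *plan* is a finite set of *nodes*. Each node $\nu$ has a gate and a value $\mathrm{val}(\nu)\ge0$ with $C\,\mathrm{val}(\nu)\le\lambda\mathbf 1$. A *call* to a gate has a mass $\tau\ge0$ and, when $\tau>0$, a node $\nu$ with that gate. The value of the call is $\tau\,\mathrm{val}(\nu)$, or zero if $\tau=0$. We require the following.

- A node for terminal $j$ has value $e_j$.
- A choice node has a probability distribution on rules, and a node for each entry of each rule in its support. Its value is the expected sum of their values.
- A cut node has a *state* $(m_\sigma,h_\sigma,z_\sigma)$ for every sequence $\sigma$ of at most $D$ pairs (vertex, bit).

In a state, $m_\sigma$ is the *mass*. The *heights* $h_\sigma(v)\in[0,m_\sigma]$ satisfy $h_\sigma(s)=m_\sigma$ and $h_\sigma(t)=0$. Each arc $e=(u,v)$ calls its label with mass $h_\sigma(u)-h_\sigma(v)\ge0$, and $z_{\sigma,e}$ is the value of this call. Further,

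$$m_\emptyset=1,\qquad\mathrm{val}(\nu)=\sum_ez_{\emptyset,e},\qquad C\sum_ez_{\sigma,e}\le\lambda m_\sigma\mathbf 1 .$$

Finally, states *split*. For $|\sigma|<D$ and any vertex $a$, the state at $\sigma$ is the sum of the states at $\sigma(a,0)$ and $\sigma(a,1)$. The height of $a$ is zero in the first and equals the mass in the second.

**Lemma 8** *In time $n^{O(D\log n/\log b)}$ times a polynomial in the input size, we can compute a plan with a root node $\nu_0$ such that $z=n^3\,\mathrm{val}(\nu_0)$ satisfies $Cz\le\mathbf 1$ and $z_j=\mu_j$ for $j\in I$.*

**Proof.** The *level* of a gate $g$ is $\lfloor\log_b\omega(g)\rfloor$. By induction on the level, we define a homogeneous linear system $P_g$ in nonnegative variables, with output $(m,z)$. It has variables $(m_f,z_f)$ for every gate $f$ on the level of $g$.

Each call made by $f$ has a mass $\tau$ and a *lower value* $\zeta$. If the called gate $f'$ has lower level, $(\tau,\zeta)$ is the output of a fresh copy of $P_{f'}$. If it has the same level, $\zeta=0$ and no copy is made. The constraints are as follows.

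1. For terminal $j$, $z_f=m_fe_j$.
2. For a choice gate, $m_f$ is divided among the rules. Each rule calls its entries with its own mass, and $z_f$ is the sum of the lower values.
3. For a cut gate, there are masses, heights and calls for all $\sigma$. They split as above, with $\zeta_{\sigma,e}$ in place of $z_{\sigma,e}$. We set $m_f=m_\emptyset$ and $z_f=\sum_e\zeta_{\emptyset,e}$. For every $\sigma$ we require
$$C\sum_e\zeta_{\sigma,e}\le m_\sigma\mathbf 1,\qquad\sum_e\tau_{\sigma,e}\,\omega(\text{label of }e)\le m_\sigma\,\omega(f).$$
4. For every $f$, $Cz_f\le m_f\mathbf 1$.
5. Each $m_f$ equals the total mass of same-level calls to $f$, plus $m$ if $f=g$. For cut gates, only calls with $\sigma=\emptyset$ count here. The output vector is $z=\sum_fz_f$.

There are $O(\log n/\log b)$ levels, and each multiplies the number of copies by $n^{O(D)}$. This gives the size bound.

A tight derivation of a vector $y$ with $Cy\le\mathbf 1$ gives a solution with output $(1,y)$. Each occurrence of a gate contributes mass 1. An occurrence of a cut gate contributes the indicator of its closed set to every $\sigma$ that agrees with that set. The cost constraints hold because every partial sum of the derivation is at most $y$.

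Now $y^*$ is a sum of $n^3$ vectors, each zero or a nonnegative circuit. By Lemma 7(b), the root system is feasible with the additional constraints $m=n^3$, $Cz\le\mathbf 1$ and $z_j=\mu_j$. Solve it.

Make a node for each gate $f$ with $m_f>0$ in each copy, and divide its data by $m_f$. Define values in order of increasing height by

$$m_f\,\mathrm{val}(f)=z_f+\sum\tau\,\mathrm{val}(f'),$$

where the sum runs over the same-level calls of $f$ counted in constraint 5. Summing over $f$ and using that constraint gives $m\,\mathrm{val}(g)=z$. By acyclicity, a copy with $m=0$ has $z=0$.

Thus a lower-level call has value $\zeta$. A same-level call has value $\tau\,\mathrm{val}(f')$, where the node does not depend on $\sigma$. In both cases the values split as required.

It remains to bound costs. For a gate $f$ of level $i$ and height $r$, we claim that

$$C\,\mathrm{val}(f)\le(r+1)\,\omega(f)\,b^{-i}\,\mathbf 1\le\lambda\mathbf 1 .$$

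Per unit of mass, $z_f$ costs at most 1. By induction and the weight constraints, same-level calls cost at most $r\,\omega(f)b^{-i}$. The claim follows because $1\le\omega(f)b^{-i}<b$. The same calculation applies to each state of a cut node. ■

## Appendix C: Cut decomposition

Let $c$ be a large constant, and set

$$D=\Big\lceil\frac{c\log n}{\log b}\Big\rceil,\qquad\eta=\frac{\epsilon}{cRD},\qquad K=\lceil cD\log n\rceil,\qquad\kappa=\frac{\eta^2}{bK}.\tag{2}$$

A *group* is a multiset of $N$ nodes with the same cut gate. We add their states, separately for each $\sigma$, and will produce $N$ closed sets. The *tension* $\tau_e$ of an arc in a state is the absolute difference of the heights of its ends. An arc is *long* if its tension in the group's state at $\emptyset$ is at least $1/\eta$, and *short* otherwise.

We view each arc as a unit segment and extend heights affinely. The *complement* of a state replaces $h$ by $m-h$ and keeps the calls.

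Given a state $(m,h,z)$, possibly complemented, and a vertex $a$, consider the part of its split in which $a$ has full height. This part has mass $h(a)$. Its heights $h^a$ and values $z^a$ satisfy

$$h^a\le h,\qquad h^a(a)=h(a),\qquad z^a\le z .$$

On each arc, the slope of $h^a$ lies between zero and the slope of $h$.

A *task* of depth $j$ has width $\Delta=\kappa^j$. It consists of a state, a number $p$, and a set $X$ of *active* points, all satisfying $p<h<p+\Delta$. Writing $|\cdot|$ for length, its *value* and its *weight on arc $e$* are

$$\frac1\Delta\sum_{e\text{ short}}|X\cap e|\,z_e\qquad\text{and}\qquad\frac1\Delta|X\cap e|\,\tau_e .$$

There are $N$ tasks of depth 0. They use the state at $\emptyset$, with $p=0,\dots,N-1$ and $X=\{p<h<p+1\}$. Their values sum to $\sum_{e\text{ short}}z_e$.

Tasks of depth $D$ are leaves. Any task that is not a leaf is expanded as follows, with $\Delta'=\kappa\Delta$.

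1. Call a vertex $a$ a *landmark* if $p<h(a)<p+\Delta$.
2. Draw independent exponentials $r_a$ of mean $\eta\Delta/K$, one for each landmark and one for an extra index 0. Put
$$f_a=h^a+r_a,\qquad f_0=h-2\eta\Delta+r_0,\qquad f=\max(f_0,\max_af_a).$$
3. Draw $\theta$ uniformly from $[p+\eta\Delta,\ p+\Delta-3\eta\Delta]$. For each index $a$, including 0, put
$$X_a=\{x\in X:f_a(x)>\theta,\ f(x)<\theta+\Delta'\}.$$
4. For each landmark $a$, make a child with active set $X_a$. Its state is the complement of $(h(a),h^a,z^a)$, and $p_a=h(a)+r_a-\theta-\Delta'$.
5. Make a child with active set $X_0$, the unchanged state, and $p_0=\theta+2\eta\Delta-r_0$. Declare this child a leaf.

Every active set meets every arc in an interval, so these steps are efficient. An expansion is *good* if all $r_a\le\eta\Delta$ and no point is active in more than $K$ children.

**Lemma 9** *Each point of $X$ is active in at most $(1+O(\eta))\kappa$ children in expectation. Consequently, the expected total value of the children is at most $1+O(\eta)$ times the value of the task, coordinatewise. The expansion is good except with probability $n^{O(1)}e^{-K}$.*

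**Proof.** Fix a point $x$, and let $N_u$ count the indices with $f_a(x)\ge f(x)-u$. We use the argument of [MPVX15]. Condition on the $(i+1)$-st largest value and on which $i$ indices exceed it. By memorylessness, each of these exceeds it by at least an independent exponential. Hence

$$\Pr[N_u>i]\le\big(1-e^{-uK/(\eta\Delta)}\big)^i .$$

Summing over $i$ gives $\mathrm E[N_{\Delta'}]\le e^{\kappa K/\eta}\le e^\eta$.

For $x\in X_a$ we need $f(x)-\Delta'<\theta<f_a(x)$. This is possible for at most $N_{\Delta'}$ indices, and for each it has probability at most $\kappa/(1-4\eta)$. This proves the first claim. The second follows by integrating over arcs and using $z^a\le z$.

Each shift exceeds $\eta\Delta$ with probability $e^{-K}$. On each arc, choose $O(1/\kappa)$ test points so that every active point is within $\Delta'$ in height of one of them. The slopes of all the $f_a$ lie between zero and that of $h$. So a point active in more than $K$ children forces $N_{2\Delta'}>K$ at its test point. This has probability at most $(2\eta)^K\le e^{-K}$. Take a union bound over test points and vertices. ■

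Each task defines a function $\Phi$ on all points. For a leaf, $\Phi$ is $(h-p)/\Delta$ truncated to $[0,1]$. Otherwise

$$\Phi=\max\big(\Phi_0,\ \max_a(1-\Phi_a)\big),$$

where $\Phi_0$ and the $\Phi_a$ belong to the children.

**Lemma 10** *Suppose that all expansions are good.*

*(a) In every task, $\Phi=1$ where $h\ge p+\Delta$, and $\Phi=0$ where $h\le p$. At depth 0, $\Phi$ is nonincreasing along arcs.*

*(b) For a task of depth 0 and an arc $e=(u,v)$, the difference $\Phi(u)-\Phi(v)$ is at most the total weight on $e$ of the leaves below it.*

*(c) If a task of depth 0 has $0<\Phi(v)<1$ at a vertex $v$, then $v$ is active in a task of depth $D$.*

*(d) A task of depth $j\ge2$ created for a landmark has mass at most $\kappa^{j-2}$. This needs only that the expansions above it are good.*

**Proof.** (a) Use induction from the leaves. The term contributed by index $a$ equals 1 where $f_a\ge\theta+\Delta'$, and equals 0 where $f_a\le\theta$. If $h\ge p+\Delta$, then $f_0\ge\theta+\eta\Delta\ge\theta+\Delta'$. If $h\le p$, then every $f_a\le p+\eta\Delta\le\theta$. Complementing a state reverses monotonicity, and taking $1-\Phi_a$ restores it.

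(b) Let $x$ satisfy $0<\Phi(x)<1$ at depth 0. It is active there by (a). No term of the maximum equals 1, so $f(x)<\theta+\Delta'$. A maximizing term is positive, so its index has $f_a(x)>\theta$. Thus $x$ is active in that child, whose function is again fractional at $x$. Continuing, we reach a leaf in which $x$ is active.

All the functions are continuous and piecewise affine. Outside finitely many points, any nonzero slope of $\Phi$ therefore has absolute value $\tau_e/\Delta$ for a leaf active at that point. Integrate over $e$.

(c) Follow the same chain of tasks. An active vertex $v$ is a landmark, and $f_v(v)\ge h(v)\ge f_0(v)+\Delta'$. Hence $v\notin X_0$, and the chain continues to depth $D$.

(d) A landmark child satisfies $p_a+\Delta'=h(a)+r_a-\theta<\Delta$. Its own landmarks thus have height below $\Delta$, and these heights are the masses of its landmark children. ■

## Appendix D: Rounding the plan

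**Proof of Theorem 3.** With the parameters (2), put

$$\ell=\log(2nk),\qquad T=\Big\lceil\frac{cK\ell}{\eta^2\kappa^3}\Big\rceil,\qquad M=\Big\lceil\frac{cT\lambda\ell}{\eta^2}\Big\rceil,\qquad\Gamma=\frac{4M}T,\qquad\beta=\frac{K\Gamma}{\kappa^3}.$$

Then $M$ has the stated form, $\lambda\le\Gamma$, and $6\lambda\le\beta\le4\eta^2M/(c\ell)$. For large $n$ we also have $M\le n^{O(1)}$, with an exponent independent of $c$.

Let $Z$ be a sum of independent variables in $[0,a]$, with $\mathrm E Z\le m$. Bernstein's inequality gives

$$\Pr\big[\,|Z-\mathrm EZ|>u\,\big]\le2\exp\Big(-\frac{u^2}{3am}\Big)\qquad(0\le u\le m).\tag{3}$$

In particular, if $a=\beta$ and $m=4M$, a deviation above $\eta M$ has probability $(nk)^{-\Omega(c)}$. Below, the *cost* of a vector is its product with an arbitrary fixed row of $C$. We take a union bound over all rows and all uses of (3).

We maintain a multiset of nodes, the *pool*, which is the frontier of $Mn^3$ partial derivations. Initially it consists of $Mn^3$ copies of $\nu_0$. Its total cost is then at most $M$ in every row, and exactly $M$ in every demand row. By Lemma 7(c), its size is always $n^{O(1)}$.

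For $r=R,\dots,1$, we replace all nodes whose gates have height $r$. We show that a round raises each cost by at most $O(D\eta)M$, and lowers each demand cost by at most $O(\eta)M$. For large $c$, all costs consequently stay below $2M$.

*Choice nodes.* Each choice node independently draws a rule and is replaced by the corresponding nodes. This preserves the expected value, and each replacement costs at most $6\lambda$. By (3), the total cost changes by at most $\eta M$.

*Forming groups.* Each cut node independently draws one of $T$ colors. Nodes with the same gate and color form a group. A color class has expected cost at most $2M/T$, in summands of size at most $\lambda$. By (3), every group has cost at most $\Gamma$.

*Expanding tasks.* Expand the tasks of all groups, one depth at a time. There are $n^{O(D)}$ tasks. By Lemma 9 and the choice of $K$, all expansions are good except with probability $n^{-\Omega(c)}$.

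Condition on the history up to some depth, with all earlier expansions good. A task of depth 0 costs at most $\Gamma$, and one of depth 1 costs at most $\Gamma/\kappa$. A deeper task that is not a leaf costs at most $\lambda/\kappa^2$, by Lemma 10(d) and the cost bound on states. A good expansion multiplies cost by at most $K/\kappa$, so its children together cost at most $\beta$.

For the analysis, count a bad expansion as producing cost zero. Lemma 9 and (3) then show that each depth adds at most $O(\eta)M$ to the total cost. Hence

$$\text{cost of all leaves}\ \le\ \text{cost of }\sum_{\text{groups}}\ \sum_{e\text{ short}}z_e\ +\ O(D\eta)M.\tag{4}$$

*Choosing closed sets.* By Lemma 9, the expected number of active vertices over all tasks of depth $D$ is at most

$$n^{O(1)}\big((1+O(\eta))\kappa\big)^D\le n^{O(1)}b^{-D}=n^{-\Omega(c)}.$$

So we may assume that there are none. By Lemma 10(a) and (c), each task of depth 0 then gives a closed set $\{v:\Phi(v)=1\}$, with $\Phi=0$ on the other vertices. Assign the $N$ closed sets of a group to its $N$ nodes in any order.

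An arc $(u,v)$ leaves the set with parameter $p$ if $h(v)\le p$ and $h(u)\ge p+1$. It can leave only if $h(v)<p+1$ and $h(u)>p$. It therefore leaves between $\tau_e-2$ and $\tau_e+2$ of the group's sets.

*Choosing the new nodes.* In a state of a group, each arc $e$ carries calls of total mass $\tau_e$. To *draw* from it, pick one of these calls with probability proportional to its mass and take its node. The expected value is $z_e/\tau_e$. For each closed set and each leaving arc, we independently add one node to the pool.

- For a long arc, draw from the group's state at $\emptyset$. Over all sets of the group, the expected value lies between $(1-2\eta)z_e$ and $(1+2\eta)z_e$.
- For a short arc, pick a leaf below the set's task with probability proportional to its weight on $e$, and draw from that leaf's state. The weights sum to at least 1 by Lemma 10(b), so each leaf is picked with probability at most its weight.

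The expected value contributed by all short arcs is thus at most the total value of the leaves. Each new node costs at most $\lambda$. By (3) and (4), the round raises each cost by at most $O(D\eta)M$.

For the lower bound in demand row $j$, ignore all new nodes on short arcs. By Lemma 7(d), only $O(T\log n)$ pairs of a group and an arc carry any value in coordinate $j$. Each short one had cost at most $\lambda/\eta$. The loss is at most

$$O(T\lambda\log n/\eta)\le\eta M .$$

The long arcs and the sampling error lose a further $O(\eta)M$. This proves both bounds for one round.

After $R$ rounds the pool contains only terminals. Let $Y$ be its total value. It is a sum of vectors derived from the root, so it is nonnegative and integral, and $AY=0$ by Lemma 7(a). The accumulated error in each row is $O(RD\eta)M\le\epsilon M$. This gives the stated bounds on $CY$ and on the demands.

For large $c$, the total failure probability is below $1/(2n)$. Drawing the real random numbers to polynomially many bits changes it negligibly. The running time is dominated by Lemma 8, which is within the claimed bound because $D=O(\log n/\log b)$. ■
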